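\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\dm}{\,\mathrm{d}}
\DeclareMathOperator{\sinc}{sinc}

\title{\LARGE Equal Cells from the Trapezoid Rule: A Short Proof of the
Optimal One-Shot Tradeoff on the Unit Circle at Perfect Perceptual Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider one-shot coding of a uniform source on the unit circle under squared
error, with perfect perceptual quality, unlimited common randomness, and rate
measured by the entropy of the index given that randomness. Zhou and Tian
showed that the optimal tradeoff is a polygon whose vertices are attained by
dithered uniform quantizers. We give a short, self-contained proof. The
Lagrangian cost of an arc, as a function of its probability, has a strictly
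concave second derivative, and so the trapezoid rule excludes unequal cells in
one line. No structural property of optimal quantizers and no case analysis on
the Lagrange multiplier is needed. We also give brief proofs of their two
companion theorems for this source.
\end{abstract}

\section{Introduction}

A lossy compressor is classically judged by its rate and its distortion. The
rate-distortion-perception (RDP) framework \cite{blau} also compares the law of
the reconstruction with that of the source, and perceptual quality is called
perfect when the two agree. Under this constraint, randomness shared by the
encoder and the decoder can lower the distortion. Theis and Agustsson
\cite{theis} demonstrated this for the uniform source on the unit circle under
squared error, which has since become a standard example \cite{hussein}.

Zhou and Tian \cite{zt} proved three theorems about this example. The first
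evaluates staggered quantizers, and the second evaluates the informational RDP
function. The third, which we regard as the main theorem, determines the best
performance of all entropy-coded one-shot schemes with unlimited common
randomness. Its difficulty lies in the converse, since an entropy constraint
allows any number of cells, of any sizes and shapes. Zou, Hussein, and Chen
\cite{zou} have recently solved the circle problem when the number of messages
is bounded, but that constraint does not cover entropy coding.

The converse in \cite{zt} proceeds through the structure of a deterministic
quantizer that minimizes a Lagrangian. Its cells are asserted to be arcs. The
cost of two neighboring arcs is then followed over the whole range of their
common boundary, through the sign patterns of its derivatives, separately for
small and large multipliers. The existence of the minimizing quantizer, the
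contiguity of its cells, the sign patterns, and the convexity of the resulting
polygon are left to the reader.

In this work, we keep from \cite{zt} the Lagrangian, the conditioning on the
common randomness, and the idea of moving mass between two cells. We replace
the study of the two-cell cost by one inequality, valid for every positive
multiplier: at two unequal cells, the first-order and second-order conditions
for a minimum contradict the trapezoid rule. Since we optimize only over
finite probability vectors, the first three of the verifications just listed
are not needed. The fourth takes a few lines and is given in the appendix.

Several ingredients have a history. The bound \eqref{eq:cell} for a single cell
appears in the work of Bhadane, Wagner, and Ball\'e \cite{bwb}, who prove it by
sliding arcs together and approximating measurable sets; we use the standard
bathtub argument \cite{lieb} instead. Related optimizations over probability
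vectors were solved by Gy\"orgy and Linder \cite{gl} for a uniform source on an
interval, and by Harremo\"es and Tops{\o}e \cite{ht} for information diagrams.
Obtaining a polygon by showing that each linear objective is minimized at a
uniform vector is familiar from Bollob\'as's theorem on clique densities
\cite{bollobas}. The trapezoid inequality is one half of the Hermite--Hadamard
inequality. Our contribution is its use here, through Lemma~\ref{lem:equal}. We
know no earlier source for that lemma, though so elementary a statement may
well have one. None of the cited results is assumed below.

\section{Backgrounds}

\subsection{One-shot codes on the unit circle}

Throughout, $X=(\cos\Theta,\sin\Theta)$ is uniform on the unit circle, and
angles are taken modulo $2\pi$. Logarithms are natural; another base only
rescales the rate. We write $\sinc t=(\sin t)/t$ and
\[
D_L=2-2\sinc(\pi/L),\qquad L=1,2,3,\ldots
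\]

A \emph{one-shot code} consists of common randomness $V$, independent of $X$,
and measurable maps $f,g$ that produce an index $K=f(X,V)\in\mathbb{Z}$ and a
reconstruction $\hat X=g(K,V)$. As in \cite{zt}, its rate and distortion are
\[
R=H(K\mid V),\qquad D=\Eb\|X-\hat X\|^2 .
\]
Private randomness at either terminal is allowed. In a converse it may be
included in $V$, since this preserves the law of $(X,\hat X)$ and cannot
increase $H(K\mid V)$.

\subsection{Perfect perceptual quality}

Perfect perceptual quality means that $\hat X$ has the same law as $X$. We may
then take $g$ to have values on the circle. If $\hat\Theta$ is the angle of
$\hat X$, then
\[
\|X-\hat X\|^2=2-2\langle X,\hat X\rangle=2-2\cos(\Theta-\hat\Theta).
\]
The informational RDP function $R(D,0)$ is the infimum of $I(X;\hat X)$ over
joint laws with both marginals uniform and distortion at most $D$.

\subsection{Dithered and staggered quantizers}

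Both schemes use a shared offset $S$. The encoder sends the index
$K\in\{0,\ldots,L-1\}$ for which $C=S+2\pi K/L$ is nearest to $\Theta$.
\begin{itemize}
\item Dithered quantizer: $S$ is uniform on $[0,2\pi/L)$, and $\hat\Theta=C$.
\item $N$ staggered quantizers: $S$ is uniform on
$\{2\pi n/(LN):n=0,\ldots,N-1\}$, and $\hat\Theta=C+W$, where the private noise
$W$ is uniform on $[-\pi/(LN),\pi/(LN))$.
\end{itemize}

\section{Quantization on the unit circle}

\subsection{Equal cells and the trapezoid rule}

The converse will charge a cost $\varphi(p)$ to a cell of probability $p$. This
cost is in general neither convex nor concave, so Jensen's inequality does not
locate the best partition. What helps is the concavity of its \emph{second
derivative}.

\begin{lemma}\label{lem:equal}
Let $\varphi:[0,1]\to[0,\infty)$ be continuous with $\varphi(0)=0$, and suppose
that $\varphi''$ exists and is strictly concave on $(0,1)$. Then every finite
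or countable probability vector $(p_k)$ satisfies
\[
\sum_k\varphi(p_k)\ \ge\ \inf_{L=1,2,\ldots}L\,\varphi(1/L).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:equal}]
Among probability vectors of a given finite length, the sum has a minimizer by
compactness. Suppose that two of its entries satisfy $0<a<b$; note that
$b\le1-a<1$. Then $t\mapsto\varphi(a+t)+\varphi(b-t)$ has a local minimum at
$0$, so $\varphi'(a)=\varphi'(b)$ and $\varphi''(a)+\varphi''(b)\ge0$. But a
strictly concave function lies strictly above its chord, and hence
\begin{equation}\label{eq:trap}
0=\int_a^b\varphi''(t)\dm t>(b-a)\,\frac{\varphi''(a)+\varphi''(b)}{2}\ge0,
\end{equation}
a contradiction. The nonzero entries of the minimizer are therefore equal,
which proves the finite case. For a countable vector, apply the finite case to
$(p_1,\ldots,p_n,\sum_{k>n}p_k)$ and let $n\to\infty$.
\end{proof}

\subsection{Achievable pairs and fundamental limits}

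We number the theorems as in \cite{zt}. The proof of the main theorem,
Theorem~\ref{thm:main}, uses only the dithered half of Theorem~\ref{thm:ach}
and does not use Theorem~\ref{thm:rdp}.

\begin{theorem}\label{thm:ach}
For the uniform source on the unit circle under squared error, the $L$-level
dithered quantizer and the scheme of $N$ staggered $L$-level quantizers both
have perfect perceptual quality and rate $\log L$. Their distortions are,
respectively,
\[
D_L\qquad\text{and}\qquad 2-2\sinc\frac{\pi}{L}\,\sinc\frac{\pi}{LN}.
\]
\end{theorem}

The product form reflects the independence of two errors, as in the
computation with conditional means in \cite{zou}.

\begin{proof}[Proof of Theorem \ref{thm:ach}]
Given $S$, the index $K$ is uniform and the error $U=\Theta-C$ is uniform on
$[-\pi/L,\pi/L]$. Thus $R=\log L$ and $\Eb\cos U=\sinc(\pi/L)$. With dither,
$C$ is uniform on the circle, which settles that case.

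With staggering, $C$ is uniform on $LN$ equally spaced angles, so $C+W$ is
uniform on the circle. As $W$ is symmetric and independent of $U$, we have
$\Eb\cos(U-W)=\Eb\cos U\cdot\Eb\cos W$.
\end{proof}

\begin{theorem}\label{thm:rdp}
For $\lambda>0$, let $Z$ have the density $q_\lambda(z)$ proportional to
$e^{\lambda\cos z}$ on $(-\pi,\pi]$. For the uniform source on the unit circle
under squared error, the curve $R(D,0)$, $0<D<2$, consists of the pairs
\[
(R,D)=\bigl(\log(2\pi)-h(Z),\ \Eb[2-2\cos Z]\bigr),\quad\lambda>0.
\]
\end{theorem}

The proof is the usual argument for the Shannon lower bound, written with
relative entropy in place of the calculus of variations.

\begin{proof}[Proof of Theorem \ref{thm:rdp}]
Let $Q$ be the law of $(\Theta,\hat\Theta)$ with density
$q_\lambda(\theta-\hat\theta)/(2\pi)$. Its marginals are uniform, and under it
$\Theta-\hat\Theta$ is distributed as $Z$. Every law $P$ with uniform marginals
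satisfies
\[
I_P(X;\hat X)=\mathrm{KL}(P\|Q)
+\Eb_P\log\bigl(2\pi q_\lambda(\Theta-\hat\Theta)\bigr).
\]
The last term is a constant minus $\lambda/2$ times the distortion of $P$.
Among laws whose distortion is at most that of $Q$, both terms are therefore
minimized by $P=Q$, and their sum is then $\log(2\pi)-h(Z)$. Finally,
$\Eb[2-2\cos Z]\in(0,2)$ is continuous in $\lambda$, with limits $2$ as
$\lambda\to0$ and $0$ as $\lambda\to\infty$, so every $D\in(0,2)$ occurs.
\end{proof}

We now turn to the main theorem. Let $\Delta:[0,\infty)\to(0,2]$ be the
function that interpolates linearly between consecutive points $(\log L,D_L)$,
$L=1,2,3,\ldots$

\begin{theorem}\label{thm:main}
For the uniform source on the unit circle under squared error, and for every
$r\ge0$, the least distortion of a one-shot code with unlimited common
randomness, perfect perceptual quality, and $H(K\mid V)\le r$ is $\Delta(r)$.
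It is attained by time-sharing at most two dithered quantizers. The function
$\Delta$ is convex, and the extreme points of its epigraph are exactly
\[
\left(\log L,\ 2-2\frac{\sin(\pi/L)}{\pi/L}\right),\qquad L=1,2,3,\ldots
\]
\end{theorem}

The converse below allows countably many cells of arbitrary measurable shape.
It uses the perception constraint only to place $\hat X$ on the circle.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem~\ref{thm:ach}, dithered quantizers attain the vertices of $\Delta$.
Choosing between two of them with a coin included in $V$ averages their rates
and distortions and keeps $\hat X$ uniform, so the edges are attained too. The
slopes of the successive edges are negative and strictly increasing (see the
appendix), which gives the last assertion of the theorem.

For the converse, first consider one cell. Let $A$ be an event of probability
$p$, let $u$ be a unit vector, and put $c=\cos\pi p$. Then
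\begin{align*}
\Eb\bigl[(\langle X,u\rangle-c)\mathbf 1_A\bigr]
&\le\Eb\bigl[(\langle X,u\rangle-c)_+\bigr]\\
&=\frac1{2\pi}\int_{-\pi p}^{\pi p}(\cos t-c)\dm t .
\end{align*}
Adding $cp$ gives $\Eb[\langle X,u\rangle\mathbf 1_A]\le(\sin\pi p)/\pi$, that
is,
\begin{equation}\label{eq:cell}
\Eb\bigl[\|X-u\|^2\mathbf 1_A\bigr]\ \ge\ 2p-\frac2\pi\sin\pi p .
\end{equation}

Now fix $r$, and let $-1/\lambda$ be the slope of an edge of $\Delta$
containing $(r,\Delta(r))$, so that $\lambda>0$. Define
\[
\varphi(p)=-p\log p+\lambda\Bigl(2p-\frac2\pi\sin\pi p\Bigr),
\qquad\varphi(0)=0 .
\]
This function is continuous and nonnegative on $[0,1]$, and
\[
\varphi''(p)=-\frac1p+2\pi\lambda\sin\pi p
\]
is a sum of two strictly concave functions on $(0,1)$. Thus
Lemma~\ref{lem:equal} applies.

Take any code with $\hat X$ on the circle and rate $R\le r$, and let
$p_k(v)=\mathbb P(f(X,v)=k)$. Given $V=v$, the source is still uniform, and
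cell $k$ is reconstructed as the unit vector $g(k,v)$. Summing \eqref{eq:cell}
over the cells, averaging over $V$, and using Lemma~\ref{lem:equal}, we obtain
\begin{align*}
R+\lambda D&\ \ge\ \Eb\sum_k\varphi\bigl(p_k(V)\bigr)\\
&\ \ge\ \inf_L\,(\log L+\lambda D_L)\ =\ r+\lambda\Delta(r).
\end{align*}
The equality holds because every vertex of the convex function $\Delta$ lies on
or above the line through the chosen edge, and the ends of that edge lie on it.
Since $R\le r$, it follows that $D\ge\Delta(r)$.
\end{proof}

Lemma~\ref{lem:equal} is where the integrality of $L$ enters. Bounding each
cell separately by $\varphi(p)\ge p\inf_{0<s\le1}\varphi(s)/s$, as is done for
a related problem in \cite[Theorem 4]{bwb}, would treat $L$ as a real number.
The resulting bound lies strictly below $\Delta$ on $(\log L,\log(L+1))$ for
every $L\ge2$, by the strict convexity shown in the appendix.

\section{Conclusion}

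We have reproved the optimal entropy-coded one-shot tradeoff for the uniform
circle source under squared error, with perfect perceptual quality and
unlimited common randomness. The geometry of the cells enters the converse only
through \eqref{eq:cell}. Equal cells are then optimal because $-1/p$ and
$\sin\pi p$ are both concave, which is all that \eqref{eq:trap} requires.

\appendix

\begin{proof}[The slopes of $\Delta$ in the proof of Theorem \ref{thm:main}]
The vertices lie on the curve
\[
\delta(r)=2-2\sinc(\pi e^{-r})=2-2\int_0^1\cos(\pi s e^{-r})\dm s ,
\]
whose derivative is
\[
\delta'(r)=-2\int_0^1(\pi se^{-r})\sin(\pi se^{-r})\dm s .
\]
Since $y\sin y$ is positive and strictly increasing on $(0,\pi/2]$, the
derivative $\delta'$ is negative and strictly increasing on $[\log2,\infty)$,
starting from $\delta'(\log2)=-4/\pi$. By the mean value theorem, the edges
from $L=2$ onward have strictly increasing slopes in $(-4/\pi,0)$. The first
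edge has slope $(D_2-D_1)/\log2=-4/(\pi\log2)$, which is less than $-4/\pi$.
\end{proof}

\end{document}
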